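\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Synchronization and all-time averaging of coupled oscillators,
uniformly over networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arrays of identical Li\'enard oscillators of frequency $\omega$, coupled
over a fixed directed graph, are studied with the aim of removing the graph
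from the constants of averaging theory. The weighted degrees are bounded,
the nonlinearities are uniformly smooth, and the initial states lie in a
compact convex set that misses the origin. For sector couplings with
positive slope at zero, one frequency threshold is shown to serve all
connected graphs of all sizes. Above it the oscillators synchronize exactly,
and exponentially on the time scale of linear consensus. For linear coupling
and monotone average damping, as in the van der Pol oscillator, the average
array is shown to approximate the true one within $C/\omega$ for all
$t\geq 0$, once its frequency and time scale are corrected by explicit
factors. Neither $C$ nor these factors depend on the graph, and no spectral
gap is needed. Corresponding results are proved for weakly coupled,
exponentially stable limit cycles in any dimension. In particular, phase
reduction with a corrected time scale is accurate for all time if the
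interaction function has positive slope over the range of the initial phase
differences.
\end{abstract}

\section{Introduction}

Much of what is known about synchronization is known about a reduced model.
One averages over the fast oscillation and studies the resulting amplitude or
phase equations \cite{sanders07,hoppensteadt97}. These often have a maximum
principle, which gives synchronization from an open semicircle of phases
\cite{lin07}. Recent results of this kind for the Stuart--Landau model are in
\cite{chen26}; stable states outside the semicircle are found in
\cite{pouradier26}.

Tuna \cite{tuna10} carried the semicircle principle back to actual Li\'enard
oscillators. For a given connected directed network with sector couplings, he
showed that the oscillators come arbitrarily close to one another if the
frequency $\omega$ is large enough. How large depends on the network. This is
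typical of averaging. Its error estimate holds on bounded time intervals, and
is extended to all time by using the attraction of the average system
\cite[Ch.~5]{sanders07}, \cite{teel99}. In a large network that attraction is
arbitrarily slow. Such theorems therefore give no guarantee when the
oscillator is fixed and the network grows. The master stability function
\cite{pecora98} does separate the oscillator from the graph, but only near
synchrony. Nonlinear results without a spectral gap are available for
localized perturbations of infinite networks of phase oscillators
\cite{bramburger19}, and for bounded perturbations and modulations of wave
trains on the line \cite{derijk22,alexopoulos25}. They use the geometry of the
underlying space.

Here we show that, inside the semicircle, a bound on the weighted degree is
all one needs to know about the network. Let the initial states lie in a given
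compact convex set that misses the origin. Our first finding
(Theorem~\ref{thm:sync}) concerns uniformly smooth sector couplings with
positive slope at zero, a narrower class than that of \cite{tuna10}. There is
one threshold $\omega^{*}$ above which every connected network synchronizes
exactly, in a time proportional to its mixing time. Our second finding
(Theorem~\ref{thm:aver}) concerns linear coupling and monotone average
damping. The average array then describes the entire motion, however long the
transient:
\[
\sup_{t\geq 0}\,\max_{i}\,|\xi_{i}(t)-\R(\Omega t)\,\eta_{i}(vt)|
\leq\frac{C}{\omega}\,,\qquad
v=2-\frac{\omega}{\Omega}\frac{d\Omega}{d\omega}\,.
\]
Here $\xi$ and $\eta$ are the true and average solutions, $\R$ is a rotation,
and $\Omega$ is the frequency of the limit cycle of a single oscillator. The
factor $v$ is necessary: for van der Pol oscillators the statement is false
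with $v=1$. Theorem~\ref{thm:weak} gives both conclusions for weakly coupled
limit cycles of any dimension, under sign and monotonicity conditions on the
interaction function. We know of no earlier averaging estimate that is uniform
both in time and over networks.

Our approach has three steps. We first find Lyapunov functions for the average
array that are strict subsolutions of the \emph{linear} consensus equation
(Section~\ref{sec:average}). We then replace the phase multiplier of the true
array by a stochastic matrix with the same drift and variance
(Section~\ref{sec:period}). The nonlinear error of averaging is quadratic, and
we finally show that its total effect is a small fraction of the total
dissipation (Sections~\ref{sec:sync} and \ref{sec:alltime}). Several ideas are
borrowed. Bounding the accumulated quadratic variation by a Lyapunov function
is standard for quadratic backward stochastic equations
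\cite{tevzadze08,xing18}. The function in Lemma~\ref{lem:pair} is modelled on
Kendall's convex function on the hemisphere \cite{kendall91},
Lemma~\ref{lem:decay} uses Bernstein's method, and Lemma~\ref{lem:kernel} is
in the spirit of Thom\'ee \cite{thomee65}.

\section{Preliminaries}\label{sec:pre}

Smooth means $C^{\infty}$. For $u=(u_{1},\ldots,u_{m})$ with
$u_{i}\in\Real^{n}$ we let $\|u\|:=\max_{i}|u_{i}|$, and use the same symbol
for the induced matrix norm. For $u\in\Real^{m}$ we let
$\osc u:=\max_{i}u_{i}-\min_{i}u_{i}$. Inequalities between vectors are
componentwise. If $\Phi$ is a function on $\Real^{n}$, then $\Phi(u)$ is the
vector with entries $\Phi(u_{i})$.

A \emph{network} on $m\geq 2$ nodes is a set of constant weights
$a_{ij}\geq 0$, $i\neq j$. Its \emph{degree} is $\max_{i}\sum_{j}a_{ij}$. It
is \emph{connected} if some node can be reached from all others along edges
$(i,j)$ with $a_{ij}>0$. Its \emph{mixing time} $\tau$ is the least $t$ such
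that all solutions of $\dot u_{i}=\sum_{j}a_{ij}(u_{j}-u_{i})$ satisfy
$\osc u(t)\leq\frac12\osc u(0)$. It is finite exactly when the network is
connected. We fix $d>0$ and consider only networks of degree at most $d$, so
that $\tau\geq 1/(4d)$. Let $P$ be the stochastic matrix with off-diagonal
entries $a_{ij}/d$, and let $A:=P-I$.

Positive constants $c,C$, and those implied by $O(\cdot)$, may change from
line to line. They never depend on $m$, the network, time, or the small
parameters $\eps,\delta,\sigma$.

\paragraph{Network maps.}
Call a probability (row) vector $\pi$ \emph{admissible} if $\pi P\leq 2\pi$.
Let $\|u\|_{\alpha}:=(\sum_{i}\pi_{i}|u_{i}|^{\alpha})^{1/\alpha}$ and
$\|u\|_{\infty}:=\|u\|$. Suppose that $\K\subset\Real^{n}$ is compact and
convex, and that each network comes with a smooth map
$F:\K^{m}\to(\Real^{n'})^{m}$. We write $F=\OO(\delta)$ if
$\|F(z)\|\leq C\delta$ and, for each $s\geq 1$,
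\[
\|D^{s}F(z)[u^{1},\ldots,u^{s}]\|_{\alpha}
\leq C_{s}\delta\,\|u^{1}\|_{\alpha_{1}}\cdots\|u^{s}\|_{\alpha_{s}}
\]
for all networks, all $z\in\K^{m}$, all admissible $\pi$, and all exponents in
$[1,\infty]$ with $1/\alpha=\sum_{k}1/\alpha_{k}$. We use the following rules
freely.
\begin{itemize}
\item[\bf (R1)] The map $F_{i}=\sum_{j}P_{ij}X_{ij}(z_{i},z_{j})$ is
$\OO(\delta)$ if the $X_{ij}$ and their derivatives of each order are
$O(\delta)$. This includes maps that act node by node.
\item[\bf (R2)] Compositions and componentwise products of $\OO(1)$ maps are
$\OO(1)$. So is the flow of an $\OO(1)$ vector field over a bounded time, as
long as it stays in the domain.
\item[\bf (R3)] If $F,G,G'$ are $\OO(1)$ and $G-G'=\OO(\delta)$, then
$F\circ G-F\circ G'=\OO(\delta)$.
\item[\bf (R4)] Let $b_{\theta}(\zeta)=\sum_{k}b_{\theta,k}\zeta^{k}$ and each
of its $\theta$-derivatives be holomorphic and $O(\delta)$ on $|\zeta|\leq 3$.
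Then $(\theta,u)\mapsto((b_{\theta_{i}}(P)u)_{i})_{i}$ is $\OO(\delta)$ on
bounded sets.
\end{itemize}
Rule (R1) follows from the inequalities of Jensen and H\"older for the measure
$\pi_{i}P_{ij}$, whose marginals are at most $2\pi$. Rule (R2) is the chain
rule, with Gronwall's inequality for the variational equations. For (R3),
differentiate
\begin{equation}\label{eqn:mvt}
F\circ G-F\circ G'=\int_{0}^{1}DF(G'+s(G-G'))\,(G-G')\,ds\,,
\end{equation}
giving the exponent $\infty$ to $G-G'$ when it is not differentiated. Rule
(R4) holds because $b_{\theta,k}=O(3^{-k}\delta)$ and
$\|Pu\|_{\alpha}\leq 2\|u\|_{\alpha}$. Averaging on a bounded interval takes
the following form.

\begin{lemma}\label{lem:averaging}
Let $X(\cdot,\varphi)$ be continuous and periodic in $\varphi$ with mean
$\bar X$, and $\OO(1)$ on bounded sets uniformly in $\varphi$. For
$0\leq t\leq 2$ let $x(t)$ and $\eta(t)$ be $\OO(1)$ maps of the initial data
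such that
\[
\dot x=X(x,t/\eps)+\OO(\iota(t))\,,\qquad\dot\eta=\bar X(\eta)\,,\qquad
x(0)=\eta(0)\,,
\]
where $\int_{0}^{2}\iota\leq C\eps$. Then $x(t)-\eta(t)=\OO(\eps)$.
\end{lemma}

\begin{proof}
The map $W(x,\varphi):=\int_{0}^{\varphi}(X-\bar X)$ is $\OO(1)$, and
$\frac{d}{dt}\eps W(x,t/\eps)=X-\bar X+\eps DW\dot x$. Hence
$x-\eta=\OO(\eps)+\int_{0}^{t}(\bar X(x)-\bar X(\eta))$. By \eqref{eqn:mvt},
the norms of the derivatives of order at most $s$ of the integrand are bounded
by a constant times those of $x-\eta$. Gronwall's inequality gives the result.
\end{proof}

\paragraph{Energy.}
Split each node variable as $z_{i}=(\theta_{i},\rho_{i})$, a \emph{phase} and
an \emph{amplitude}; both may be vectors. A \emph{box} is the product of a
compact convex set of phases and a compact convex neighborhood of the
amplitude $0$. A \emph{rest state} has $z_{i}=(\theta,0)$ for all $i$, with a
common $\theta$. A map is \emph{flat} if it vanishes, together with its first
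derivative, at all rest states. The \emph{energy} is the vector with entries
\[
E_{i}(z):=|\rho_{i}|^{2}+\sum_{j}P_{ij}|z_{j}-z_{i}|^{2}\,.
\]

\begin{lemma}\label{lem:flat}
There is a stochastic matrix $\Pi$, a power series in $P$, with the following
property. If $\K$ is a box and $Q:\K^{m}\to\Real^{m}$ is flat and
$\OO(\delta)$, then $|Q_{i}(z)|\leq C\delta\,(\Pi E(z))_{i}$.
\end{lemma}

\begin{proof}
Fix $i$. The $i$th row $\pi$ of $\sum_{n\geq 0}2^{-n-1}P^{n}$ is admissible,
and $\pi_{i}\geq\frac12$. Taylor's formula at the rest state with phase
$\theta_{i}$ gives
\[
|Q_{i}(z)|\leq 2\|Q(z)\|_{1}
\leq C\delta\sum_{j}\pi_{j}|z_{j}-(\theta_{i},0)|^{2}\,.
\]
Telescoping along paths of length $n$ and using the Cauchy--Schwarz
inequality,
\[
\sum_{j}(P^{n})_{ij}|z_{j}-(\theta_{i},0)|^{2}
\leq(n+1)\sum_{k=0}^{n}(P^{k}E)_{i}\,.
\]
Take $\Pi$ proportional to $\sum_{n}2^{-n}(n+1)\sum_{k\leq n}P^{k}$.
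\end{proof}

A \emph{diffusive system} is one of the form
$\dot z_{i}=X(z_{i})+\sum_{j}P_{ij}X_{ij}(z_{i},z_{j})$, where
$X(\theta,0)=0$, $X_{ij}(z,z)=0$, and the derivatives of each order are
uniformly bounded on boxes. Given $\nu\in[\frac12,2]$, let $\bar F$ be its
time-$\nu$ map. For a smooth function $\Phi$ of one node variable we define
\[
\LL\Phi:=A\Phi(z)-\frac{d}{dt}\Phi(z)\,,\qquad
\Delta\Phi:=\e^{\nu A}\Phi(z)-\Phi(\bar F(z))\,.
\]
Note that $\max_{i}\Phi(z_{i})$ does not increase while $\LL\Phi\geq 0$.

\begin{lemma}\label{lem:energy}
Let $\K,\K'$ be boxes such that the solution $z(s)$ starting from any
$z\in\K^{m}$ stays in $(\K')^{m}$ for $0\leq s\leq\nu$. Let
$\EE(z):=\int_{0}^{\nu}\e^{(\nu-s)A}E(z(s))\,ds$. Then on $\K^{m}$:
\begin{itemize}
\item[(a)] $E\leq C\e^{CA}\EE$.
\item[(b)] The squared amplitude of $\bar F_{i}(z)$ is at most $C\EE_{i}(z)$.
\item[(c)] If $\LL\Phi\geq cE$ on $(\K')^{m}$, then $\Delta\Phi\geq c\EE$. The
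same holds for upper bounds.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\dot z_{i}|^{2}\leq CE_{i}$ and
$\EE\geq\e^{-2}\int_{0}^{\nu}E(z(s))ds$. The first bound gives
$|\dot E_{i}|\leq C(E+PE)_{i}$. So $\e^{Cs(I+P)}E(z(s))$ is nondecreasing, and
$E(z)\leq\e^{2C(I+P)}E(z(s))$. Integration in $s$ gives (a). Part (b) follows
from $|\rho_{i}|^{2}\leq E_{i}$ and $|\frac{d}{ds}|\rho_{i}|^{2}|\leq CE_{i}$.
Part (c) follows from
$\Delta\Phi=\int_{0}^{\nu}\e^{(\nu-s)A}\LL\Phi(z(s))ds$.
\end{proof}

\section{Problem statement}\label{sec:ps}

We study the array of \cite{tuna10}, with the weights written out:
\begin{equation}\label{eqn:array}
\dot q_{i}=\omega p_{i}\,,\qquad
\dot p_{i}=-\omega q_{i}-f(q_{i})p_{i}
+\sum_{j\neq i}a_{ij}\gamma_{ij}(p_{j}-p_{i})\,.
\end{equation}
The state of the $i$th oscillator is $\xi_{i}=(q_{i},p_{i})$. The functions
$\gamma_{ij}$ are taken from a fixed family $\G$, and all estimates will be
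uniform in their choice. With the \emph{average damping}
\[
\bar f(r):=\frac{1}{2\pi}\int_{0}^{2\pi}f(r\cos\varphi)\sin^{2}\varphi\,
d\varphi\,,
\]
our standing assumptions are as follows.
\begin{itemize}
\item[\bf (G1)] Each $\gamma\in\G$ is smooth, $s\gamma(s)\geq 0$ for all $s$,
and $\gamma'(0)=1$.
\item[\bf (G2)] Derivatives of each order are bounded on compact sets,
uniformly over $\G$.
\item[\bf (L)] $f$ is smooth, $\bar f$ has exactly one positive zero $r_{0}$,
and $\bar f'(r_{0})>0$.
\end{itemize}
For the van der Pol oscillator, $f(q)=q^{2}-1$ and $\bar f(r)=(r^{2}-4)/8$.

\begin{remark}
For smooth $f$, the Li\'enard conditions of \cite{tuna10} imply (L). They ask
that $f$ be even and that $\int_{0}^{s}f$ be negative on some $(0,s_{0})$ and
positive, nondecreasing and unbounded beyond. Then
$r\bar f(r)=\frac{2}{\pi}\int_{0}^{r}f(s)\sqrt{1-s^{2}/r^{2}}\,ds$ has a single
positive zero \cite[Lemma~1, Claim~1]{tuna10}, which exceeds $s_{0}$ by
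integration by parts. The derivative there is the integral of $f$ against a
positive increasing weight. Its part over $[0,s_{0}]$ is positive, again by
parts, and the rest is nonnegative.
\end{remark}

Fix a compact convex set $\D\subset\Real^{2}$ with $0\notin\D$, and let
$\xi(0)\in\D^{m}$. We ask the following.
\begin{center}
\emph{Is there one frequency beyond which averaging can be trusted\\
on all networks and for all time?}
\end{center}
Rescaling time and state preserves the assumptions. In the proofs we therefore
take $d=2$ and $r_{0}=1$. We write $\eps:=1/\omega$, and assume it small.

\section{Average array}\label{sec:average}

Let $\R(\varphi)$ be the clockwise rotation by $\varphi$. The variables
$x_{i}:=\R(-\omega t)\xi_{i}$ satisfy a system $\dot x=X(x,\omega t)$, where
$X$ is $2\pi$-periodic in its second argument and $\OO(1)$ on bounded sets. By
\cite[Lemmas~1 and 2]{tuna10}, or by direct integration, its average is
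\begin{equation}\label{eqn:average}
\dot\eta_{i}=-\bar f(|\eta_{i}|)\eta_{i}
+\frac12\sum_{j\neq i}a_{ij}\,g_{ij}(|\eta_{j}-\eta_{i}|)(\eta_{j}-\eta_{i})\,,
\end{equation}
where
$g_{ij}(s):=\frac{1}{\pi s}\int_{0}^{2\pi}\gamma_{ij}(s\sin\varphi)
\sin\varphi\,d\varphi$. Recall that $a_{ij}/2=P_{ij}$. By (G1) and (G2) the
ratio $\gamma_{ij}(s)/s$ is nonnegative and equals $1+O(|s|)$. Hence on
bounded intervals
\begin{equation}\label{eqn:g}
g_{ij}(s)\geq c\,,\qquad|g_{ij}(s)-1|\leq Cs\,.
\end{equation}
For linear coupling $g_{ij}\equiv 1$.

Array \eqref{eqn:average} is invariant under rotations. We choose Cartesian
coordinates $(\eta^{(1)},\eta^{(2)})$ in which $\D$ lies in the half plane
$\eta^{(1)}>0$, and write $\eta=\e^{\rho}(\cos\theta,\sin\theta)$ there. Until
Section~\ref{sec:weak} all boxes have $|\theta|<\pi/2$. In the variables
$z=(\theta,\rho)$ the average array is a diffusive system. Its linearization
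at any rest state is
\begin{equation}\label{eqn:lin}
\dot\theta=A\theta\,,\qquad\dot\rho=A\rho-\bar f'(1)\rho\,.
\end{equation}
For $|\vartheta|<\pi/2$ define
\[
\psi_{\vartheta}:=\frac{|\eta-(\cos\vartheta,\sin\vartheta)|^{2}}{\eta^{(1)}}
=\frac{2(\cosh\rho-\cos(\theta-\vartheta))}{\cos\theta}\,.
\]
The sublevel sets of $\psi_{\vartheta}$ are discs that exhaust the half plane.
Up to an affine term, $\psi_{\vartheta}$ equals
$(\cos^{2}\vartheta+(\eta^{(2)}-\sin\vartheta)^{2})/\eta^{(1)}$, so its
Cartesian Hessian is positive definite.

We need one elementary inequality. For $g>0$ the minimum of $\e^{s}-1-gs$ is
$g-1-g\log g\geq-(g-1)^{2}$. Hence for real $W,W',w$ and $\Lambda>0$,
\begin{equation}\label{eqn:exp}
\e^{\Lambda W'}-\e^{\Lambda W}-\Lambda\e^{\Lambda W}w
\geq\e^{\Lambda W}\left[\Lambda\big(g(W'-W)-w\big)-(g-1)^{2}\right].
\end{equation}

\begin{lemma}\label{lem:single}
For each box $\K'$ there is $\Lambda\geq 1$ such that the functions
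$\Phi_{\vartheta}:=\e^{\Lambda\psi_{\vartheta}}-1$ with $(\vartheta,0)\in\K'$
satisfy, on $(\K')^{m}$ and uniformly in $\vartheta$,
\[
c|z_{i}-(\vartheta,0)|^{2}\leq\Phi_{\vartheta}(z_{i})
\leq C|z_{i}-(\vartheta,0)|^{2}\,,\qquad cE\leq\LL\Phi_{\vartheta}\leq CE\,.
\]
In particular $\max_{i}\psi_{0}(\eta_{i})$ does not increase along
\eqref{eqn:average}.
\end{lemma}

\begin{proof}
The first pair of inequalities is clear. Dropping the subscript $\vartheta$
and using Cartesian gradients,
\[
(\LL\Phi)_{i}=\bar f(\e^{\rho_{i}})\,\partial_{\rho}\Phi(z_{i})
+\sum_{j}P_{ij}\left[\Phi(\eta_{j})-\Phi(\eta_{i})
-g_{ij}\nabla\Phi(\eta_{i})\cdot(\eta_{j}-\eta_{i})\right].
\]
By (L) the first term lies between $c\rho_{i}^{2}$ and $C\rho_{i}^{2}$. By
\eqref{eqn:g} the bracket is at most $C|\eta_{j}-\eta_{i}|^{2}$. Now apply
\eqref{eqn:exp} with $W=\psi(\eta_{i})$, $W'=\psi(\eta_{j})$, $g=g_{ij}$ and
$w=g\nabla\psi(\eta_{i})\cdot(\eta_{j}-\eta_{i})$. By \eqref{eqn:g} and the
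strong convexity of $\psi$, the bracket is at least
$\e^{\Lambda W}(c\Lambda-C)|\eta_{j}-\eta_{i}|^{2}$, with $c,C$ independent of
$\Lambda$. Take $\Lambda$ large.
\end{proof}

Next we compare two solutions $\eta,\eta'$ of \eqref{eqn:average} on a small
scale $\delta$. Let $y=(\theta,\rho)$ and $z=(\theta',\rho')$ be their polar
coordinates, and put
\[
u=(\tilde\theta,\tilde\rho):=(z-y)/\delta\,,\qquad
\tilde\eta:=(\eta'-\eta)/\delta\,.
\]
The variables $(y,u)$ obey a diffusive system with phase
$(\theta,\tilde\theta)$ and amplitude $(\rho,\tilde\rho)$. We call it the
\emph{pair system}. It extends smoothly to $\delta=0$, where $u$ solves the
variational equation along $y$. The change of variables
$(y,u)\mapsto(\eta,\tilde\eta)$ and its inverse also extend smoothly.

\begin{lemma}\label{lem:pair}
Let the coupling be linear and $\bar f$ nondecreasing on $(0,\infty)$. On each
box of the pair system there is, for small $\delta\geq 0$, a function
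$\Phi\geq 0$, smooth in $(\delta,y,u)$, such that:
\begin{itemize}
\item[(a)] $\LL\Phi\geq cE$, where $E$ is the energy of the pair system.
\item[(b)] $\Phi$ is even in the amplitude $(\rho,\tilde\rho)$.
\item[(c)] At $u=0$ we have $\Phi\leq\frac12$ and $\partial_{u}\Phi=0$. If
$\Phi\leq 1$, then $|u|<2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $R$ so that the box is mapped into the compact convex set
$\mathcal C:=\{\psi_{0}(\eta)\leq R,\ |\tilde\eta|\leq R\}$. For small
$\delta$ we have $\psi_{0}(\eta')\leq R+1$ on $\mathcal C$. Let
$J:=1-\psi_{0}/(R+2)$ and
$\phi(\eta):=\eta^{(1)}J(\eta)=\eta^{(1)}-|\eta-(1,0)|^{2}/(R+2)$. Define
\begin{equation}\label{eqn:S}
S:=\frac{|\tilde\eta|^{2}}{\phi(\eta)\phi(\eta')}
=\frac{2\delta^{-2}(\cosh\delta\tilde\rho-\cos\delta\tilde\theta)}
{\cos\theta\,\cos\theta'\,J(\eta)J(\eta')}\geq\frac{4}{\pi^{2}}|u|^{2}\,.
\end{equation}

We claim that a power of $S$ is convex on $\mathcal C$. Let dots denote
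derivatives along a straight line in $(\eta,\tilde\eta)$, at a point where
$\tilde\eta\neq 0$. Let $\alpha$ and $\beta$ be the derivatives of
$\log|\tilde\eta|$ and $\frac12\log(\phi(\eta)\phi(\eta'))$. Convexity of the
norm gives $\dot\alpha\geq-\alpha^{2}$. Since $\phi$ is strongly concave and
bounded away from zero, $-\ddot\phi/\phi\geq c(\dot\phi/\phi)^{2}$ at both
$\eta$ and $\eta'$. Thus $-\dot\beta\geq(1+c)\beta^{2}$, and
\[
\dot\alpha-\dot\beta\geq-\alpha^{2}+(1+c)\beta^{2}
\geq-(1+1/c)(\alpha-\beta)^{2}\,.
\]
As $\alpha-\beta$ is the derivative of $\frac12\log S$, the function $S^{l}$
is convex for any integer $l$ with $2l\geq 1+1/c$.

At $\delta=0$ the Hessian of $S$ in $\tilde\eta$ is positive definite. So for
large $\kappa_{2}$, and then small $\delta$, the function
$S+\kappa_{2}\psi_{0}(\eta)$ is strongly convex on $\mathcal C$. Let
\[
\Phi:=S^{l}+\kappa_{1}(S+\kappa_{2}\psi_{0}(\eta))\,,\qquad
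\kappa_{1}:=1/(2\kappa_{2}R)\,.
\]
Then (b) and (c) follow from \eqref{eqn:S}.

The coupling is linear in $(\eta,\tilde\eta)$ and $\Phi$ is strongly convex.
Hence the coupling terms in $\LL\Phi$ dominate the sum over $j$ in $E$. It
remains to consider the uncoupled motion $\dot\rho=-\bar f(\e^{\rho})$,
$\dot\rho'=-\bar f(\e^{\rho'})$. Along it $\psi_{0}(\eta)$ decreases at rate at
least $c\rho^{2}$, and the second denominator in \eqref{eqn:S} does not
decrease. The corresponding numerator decreases at rate
\[
2\delta^{-2}\sinh(\rho'-\rho)\,(\bar f(\e^{\rho'})-\bar f(\e^{\rho}))\geq 0\,.
\]
This is at least $c\tilde\rho^{2}$ when $|\rho|$ and $\delta$ are small,
because $\bar f'(1)>0$. Since $\tilde\rho$ is bounded, $\Phi$ decreases at rate
at least $c(\rho^{2}+\tilde\rho^{2})$ on the whole box. This proves (a); the
case $\delta=0$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:decay}
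Under the assumptions of Lemma~\ref{lem:pair}, solutions $y$ of the average
array that start in a given box satisfy $\|\dot y(t)\|\leq C(1+t)^{-1/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:single}, $y$ stays in a fixed box, so $\dot y$ is bounded.
Take $\Phi$ from Lemma~\ref{lem:pair} with $\delta=0$, and put
$u:=\sigma\sqrt{t}\,\dot y$. Then $u$ solves the variational equation with the
additional term $u/(2t)$. As long as $\|u\|\leq 2$, this term contributes at
most $C|u_{i}|^{2}/t=C\sigma^{2}|\dot y_{i}|^{2}\leq C\sigma^{2}E_{i}$ to the
derivative of $\Phi(y_{i},u_{i})$. For a small fixed $\sigma$ we get
$\dot\Phi\leq A\Phi$. Thus $\Phi\leq\frac12$, and $\|u\|$ never reaches $2$.
\end{proof}

\section{Period map}\label{sec:period}

Consider first one uncoupled oscillator. Its radial return map is
$r\mapsto r-2\pi\eps(r\bar f(r)+O(\eps))$. By (L) and the implicit function
theorem it has a limit cycle $\xi^{*}(\cdot)$ with polar equation
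$r=r_{\eps}(\theta)=1+O(\eps)$, smooth in $(\eps,\theta)$. Let $\Omega(\omega)$
be its angular frequency. Then $\Omega/\omega$ is smooth in $\eps$. It equals
$1+O(\eps^{2})$, because $f(\cos\varphi)\sin\varphi\cos\varphi$ has mean zero.
We put
\begin{equation}\label{eqn:v}
v:=2-\frac{\omega}{\Omega}\frac{d\Omega}{d\omega}=1+O(\eps^{2})\,.
\end{equation}

Let $T=1+O(\eps)$ be the multiple of $2\pi/\Omega$ nearest to $1$, and let
$\nu:=vT$. Let $F$ be the time-$T$ map of array \eqref{eqn:array} in the
coordinates $z=(\theta,\rho)$ given by
$\xi=\e^{\rho}r_{\eps}(\theta)(\cos\theta,\sin\theta)$, with the axes chosen in
Section~\ref{sec:average}. Let $\bar F$ be the time-$\nu$ map of the average
array in its own polar coordinates, and let
$\bar\lambda(\zeta):=\e^{\nu(\zeta-1)}$. We write $d\theta$ and $d\rho$ for the
projections of a tangent vector onto its phases and its amplitudes.

\begin{lemma}\label{lem:period}
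The following hold on each box.
\begin{itemize}
\item[\bf (P1)] $F$ and $\bar F$ fix the rest states, $\bar F=\OO(1)$, and
$F-\bar F=\OO(\eps)$.
\item[\bf (P2)] There are real power series $\chi(\zeta)$ and
$b_{\theta}(\zeta)$, independent of the network and of size $O(\eps)$ in the
sense of {\rm (R4)}, such that at the rest state with phase $\theta$
\[
d\theta\circ D\bar F=\bar\lambda(P)\,d\theta\,,\qquad
\ell_{\theta}\circ DF=\lambda(P)\,\ell_{\theta}\,.
\]
Here $\ell_{\theta}:=d\theta+b_{\theta}(P)d\rho$, and
$\lambda(\zeta):=\bar\lambda(\zeta)+(\zeta-1)^{2}\chi(\zeta)$ does not depend
on $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
The average solutions stay in a fixed box by Lemma~\ref{lem:single}. The
maximum norm estimate in the proof of Lemma~\ref{lem:averaging}, applied up to
a first exit time, keeps $x(t)$ within $O(\eps)$ of them for $t\leq 2$. So
$x(t)=\OO(1)$ and that lemma applies. Since $\R(\omega T)=I+O(\eps)$,
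$r_{\eps}=1+O(\eps)$ and $\nu=T+O(\eps)$, we obtain (P1).

Because $\gamma_{ij}'(0)=1$, the variational equation of \eqref{eqn:array}
along a synchronized solution on the cycle is obtained by substituting $P$ for
$\zeta$ in
\begin{equation}\label{eqn:msf}
\dot w=\big(B(t)+2(\zeta-1)\diag(0,1)\big)w\,,
\end{equation}
where $B(t)$ is the Jacobian of the single oscillator in the variables
$(q,p)$. Thus $DF=M_{\theta}(P)$ at the rest state, where the entire
$2\times 2$ matrix function $M_{\theta}(\zeta)$ is similar to the time-$T$
monodromy matrix of \eqref{eqn:msf}. A change of $\theta$ only shifts the
origin of time in this $T$-periodic equation. So the eigenvalues of
$M_{\theta}(\zeta)$ do not depend on $\theta$.

Average \eqref{eqn:msf} in the rotating frame, treating $\theta$ and $\zeta$
as parameters. In view of \eqref{eqn:lin},
\[
M_{\theta}(\zeta)=\e^{\zeta-1}\diag(1,\e^{-\bar f'(1)})+O(\eps)
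\]
on $|\zeta|\leq 4$, with all $\theta$-derivatives. The two eigenvalues of the
leading term are distinct on this disc. Hence $M_{\theta}$ has a simple
holomorphic eigenvalue $\lambda(\zeta)=\e^{\zeta-1}+O(\eps)$, with left
eigenvector $(1,b_{\theta}(\zeta))$ and $b_{\theta}=O(\eps)$. Both are real for
real $\zeta$. As $F$ fixes the rest states, $\lambda(1)=1$.

Let $Z=(Z_{q},Z_{p})$ be the periodic adjoint solution along $\xi^{*}=(q,p)$
with $Z\cdot\dot\xi^{*}=1$. First order perturbation in \eqref{eqn:msf} gives
\[
\lambda'(1)=2\int_{0}^{T}Z_{p}\dot p\,dt=2T-2\int_{0}^{T}Z_{q}\dot q\,dt\,.
\]
The mean of $Z_{q}\dot q$ is the logarithmic derivative of the frequency, at
$s=0$, when the first equation is changed to $\dot q=(1+s)\omega p$. The
changed oscillator is $\ddot q+f(q)\dot q+(1+s)\omega^{2}q=0$, with frequency
$\Omega(\omega\sqrt{1+s})$. Therefore $\lambda'(1)=vT=\bar\lambda'(1)$. So
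$\chi:=(\lambda-\bar\lambda)/(\zeta-1)^{2}$ is holomorphic, and it is $O(\eps)$
by the maximum modulus principle. The identity for $\bar F$ follows from
\eqref{eqn:lin}.
\end{proof}

The matrix $\lambda(P)$ may have negative entries, so it need not obey a
maximum principle. We replace it by a stochastic matrix, at a cost that is
summable in time.

\begin{lemma}\label{lem:kernel}
There is a stochastic matrix $H$, a power series in $P$, such that
\[
\|AH^{n}\|\leq\frac{C}{\sqrt{n+1}}\,,\qquad
\sum_{n\geq 0}\|(\lambda(P)-H)H^{n}\|\leq C\eps\,,
\]
and $\osc(H^{n}u)\leq 2\e^{-cn/\tau}\osc u$ for all $u\in\Real^{m}$.
\end{lemma}

\begin{proof}
Let $h(\zeta):=\bar\lambda(\zeta)+\chi(1)(\zeta-1)^{2}$ and $H:=h(P)$. The
coefficients of $h$ sum to one. They are Poisson probabilities, the first
three changed by $O(\eps)$. So they are positive, and the first two exceed
$\frac14$. We can therefore write
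\[
H=\frac12\cdot\frac{I+P}{2}+\frac12H_{1}=\frac12\e^{\nu A}+\frac12H_{2}
\]
with stochastic power series $H_{1},H_{2}$ in $P$. By unimodality of the
binomial coefficients,
$\|A(\frac{I+P}{2})^{k}\|\leq 2^{1-k}\binom{k}{\lfloor k/2\rfloor}
\leq C(k+1)^{-1/2}$. Expanding the first expression for $H$ gives
\[
\|AH^{n}\|\leq C\sum_{k}2^{-n}\binom{n}{k}(k+1)^{-1/2}\leq C(n+1)^{-1/2}\,.
\]
Splitting $H^{n}$ into three factors, $\|A^{3}H^{n}\|\leq C(n+1)^{-3/2}$. Now
$\lambda-h$ is $(\zeta-1)^{3}$ times a function that is holomorphic and
$O(\eps)$ on $|\zeta|\leq 3$. This gives the second bound. Finally,
$\e^{k\nu A}$ multiplies oscillations by at most $2\e^{-ck/\tau}$. By the
second expression for $H$, the matrix $H^{n}$ multiplies them by at most
$2((1+\e^{-c/\tau})/2)^{n}$. The last bound follows since $\tau\geq 1/(4d)$.
\end{proof}

\section{Synchronization of Li\'enard oscillators}\label{sec:sync}

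Let $\K$ be a box. Let $\K'$ be a larger box that contains the components of
$F(z)$, and of the average solution from $z$, for all $z\in\K^{m}$. Take
$\Phi_{\vartheta}$ from Lemma~\ref{lem:single} and $\EE$ from
Lemma~\ref{lem:energy}. Along an orbit $z^{n+1}=F(z^{n})$ define the
\emph{accumulated dissipation}
\[
V^{n}:=\sum_{k<n}H^{n-1-k}\EE(z^{k})\geq 0\,.
\]
The next lemma is our substitute for the maximum principle. Its error term
does not grow with $n$.

\begin{lemma}\label{lem:key}
Let $\Phi=\Phi_{\vartheta}$ with $(\vartheta,0)\in\K$. If
$z^{0},\ldots,z^{n-1}\in\K^{m}$, then
\begin{align}
\Phi(z^{n})+cV^{n}&\leq H^{n}\Phi(z^{0})+C\eps\|\Phi(z^{0})\|\,,
\label{eqn:upper}\\
\Phi(z^{n})+CV^{n}&\geq H^{n}\Phi(z^{0})-C\eps\|\Phi(z^{0})\|\,.
\label{eqn:lower}
\end{align}
\end{lemma}

\begin{proof}
We correct $\Phi$ by setting
\[
\Psi_{i}(z):=\Phi(z_{i})
+\partial_{\theta}\Phi(z_{i})\,(b_{\theta_{i}}(P)\rho)_{i}\,.
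\]
Then $\Psi-\Phi=\OO(\eps)$. Since $|\partial_{\theta}\Phi|$ and $|\rho|$ are at
most $C\Phi^{1/2}$, we also have
\begin{equation}\label{eqn:PsiPhi}
\|\Psi(z)-\Phi(z)\|\leq C\eps\|\Phi(z)\|\,.
\end{equation}
Consider
\[
Q:=\big(\Psi\circ F-\lambda(P)\Psi\big)
-\big(\Phi\circ\bar F-\bar\lambda(P)\Phi\big)
=\Psi\circ F-\lambda(P)\Psi+\Delta\Phi\,.
\]
By Lemma~\ref{lem:period} and rules (R1)--(R4), $Q=\OO(\eps)$. At a rest state
$Q=0$ and $\partial_{\rho}\Phi=0$, so that
$D\Phi=\partial_{\theta}\Phi\,d\theta$ and
$D\Psi=\partial_{\theta}\Phi\,\ell_{\theta}$ there. By (P2), $Q$ is flat.
Lemmas~\ref{lem:flat} and \ref{lem:energy}(a) give
$|Q|\leq C\eps\Pi'\EE$, where $\Pi':=\Pi\e^{CA}$ is stochastic and commutes
with $H$. Consequently
\begin{equation}\label{eqn:commute}
\Big\|\sum_{k<n}H^{n-1-k}Q(z^{k})\Big\|\leq C\eps\|\Pi'V^{n}\|
\leq C\eps\|V^{n}\|\,.
\end{equation}
The definition of $Q$ yields
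\begin{equation}\label{eqn:duhamel}
\Psi(z^{n})=H^{n}\Psi(z^{0})+\sum_{k<n}H^{n-1-k}
\big[(\lambda(P)-H)\Psi-\Delta\Phi+Q\big](z^{k})\,.
\end{equation}
Let $B_{n}:=\max_{k\leq n}(\|\Phi(z^{k})\|+\|V^{k}\|)$. By
Lemmas~\ref{lem:energy}(c) and \ref{lem:single},
$c\EE\leq\Delta\Phi\leq C\EE$. Insert this in \eqref{eqn:duhamel} and use
\eqref{eqn:PsiPhi}, \eqref{eqn:commute} and Lemma~\ref{lem:kernel}. We obtain
\eqref{eqn:upper} and \eqref{eqn:lower} at all times up to $n$, but with error
term $C\eps B_{n}$. Since $\Phi$ and $V$ are nonnegative, the first of these
gives $B_{n}\leq C\|\Phi(z^{0})\|+C\eps B_{n}$. For small $\eps$, therefore,
$B_{n}\leq C\|\Phi(z^{0})\|$.
\end{proof}

\begin{theorem}\label{thm:sync}
Consider array \eqref{eqn:array} under {\rm (G1)}, {\rm (G2)} and {\rm (L)}.
Let $d>0$, and let $\D\subset\Real^{2}$ be compact and convex with
$0\notin\D$. There exist $\omega^{*},c,C>0$, depending only on $f,\G,d,\D$,
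with the following property. For every $\omega\geq\omega^{*}$, every $m$, every
connected network of degree at most $d$, and every $\xi(0)\in\D^{m}$, there is
$t_{0}$ such that
\[
\max_{i}|\xi_{i}(t)-\xi^{*}(t+t_{0})|\leq C\e^{-ct/\tau}
\qquad\forall t\geq 0\,.
\]
\end{theorem}

\begin{proof}
We first show that the orbit stays in a box. For small $\eps$ we have
$\psi_{0}(z^{0})\leq R$, with $R$ determined by $\D$. Choose
$\K\supset\{\psi_{0}\leq R+1\}$. If $z^{0},\ldots,z^{n-1}\in\K^{m}$, then
\eqref{eqn:upper} gives $\|\Phi_{0}(z^{n})\|\leq 2\|\Phi_{0}(z^{0})\|$. As
$\Lambda\geq 1$, this implies $\psi_{0}(z^{n})\leq R+\log 2$. By induction the
whole orbit lies in $\K^{m}$, and Lemma~\ref{lem:key} may be started at any of
its points.

Next we show contraction. Let
$M(z):=\min\{\|\Phi_{\vartheta}(z)\|:(\vartheta,0)\in\K\}$. Let
$\sigma\in(0,\frac12)$ be a constant to be chosen, and let $\eps\leq\sigma$. By
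Lemma~\ref{lem:kernel} there is $N$, with $1\leq N\leq C\tau\log(1/\sigma)$,
such that $\osc(H^{N}u)\leq\sigma\osc u$ for all $u$. We claim that
\begin{equation}\label{eqn:contract}
M(z^{n+N})\leq(1-\sigma)M(z^{n})\,.
\end{equation}
Take $n=0$, and let $\vartheta$ attain $M:=M(z^{0})$. We may assume that
$\Phi_{\vartheta}(z_{i}^{N})>(1-\sigma)M$ for some $i$, since otherwise the
claim holds. By \eqref{eqn:upper},
\[
\EE_{i}(z^{N-1})\leq V_{i}^{N}\leq C\sigma M\,.
\]
Also by \eqref{eqn:upper}, the orbit stays within $C\sqrt{M}$ of the rest state
with phase $\vartheta$. So (P1) gives
$\|z^{N}-\bar F(z^{N-1})\|\leq C\eps\sqrt{M}$, and Lemma~\ref{lem:energy}(b)
gives $|\rho_{i}^{N}|^{2}\leq C\sigma M$. We now move the center to
$\vartheta':=\theta_{i}^{N}$. Then
\[
\Phi_{\vartheta'}(z_{i}^{N})\leq C\sigma M\,,\qquad
\|\Phi_{\vartheta'}(z^{0})\|\leq CM\,.
\]
Inequality \eqref{eqn:lower} shows that the $i$th entry of
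$H^{N}\Phi_{\vartheta'}(z^{0})$ is at most $C\sigma M$. By the choice of $N$,
so is every entry. Then \eqref{eqn:upper} gives
$\|\Phi_{\vartheta'}(z^{N})\|\leq C\sigma M$. Fixing $\sigma$ with
$C\sigma\leq\frac12$ proves \eqref{eqn:contract}.

All iterates after $z^{n}$ lie within $C\sqrt{M(z^{n})}$ of a single rest
state. By \eqref{eqn:contract} the orbit therefore converges to a rest state,
with error at most $C\e^{-cn/\tau}$. That rest state corresponds to a solution
$\xi^{*}(\cdot+t_{0})$. Between the times $nT$ the flow is Lipschitz in the
maximum norm, uniformly in $\omega$, as one sees in the rotating frame. This
completes the proof.
\end{proof}

\begin{remark}
The open semicircle cannot be replaced by a closed one. Two van der Pol
oscillators with symmetric linear coupling that start at antipodal points
remain antipodal.
\end{remark}

\section{Averaging for all time}\label{sec:alltime}

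We now apply the argument of Lemma~\ref{lem:key} to the difference between the
true and average solutions, magnified by a factor of order $\omega$.

\begin{theorem}\label{thm:aver}
Consider array \eqref{eqn:array} with $\gamma_{ij}(s)=s$. Assume {\rm (L)},
and that $\bar f$ is nondecreasing on $(0,\infty)$. Let $d>0$, and let
$\D\subset\Real^{2}$ be compact and convex with $0\notin\D$. There exist
$\omega^{*},C>0$, depending only on $f,d,\D$, with the following property. For
every $\omega\geq\omega^{*}$, every $m$, every network of degree at most $d$,
connected or not, and every $\xi(0)\in\D^{m}$,
\[
\max_{i}|\xi_{i}(t)-\R(\Omega t)\,\eta_{i}(vt)|\leq\frac{C}{\omega}
\qquad\forall t\geq 0\,.
\]
Here $\eta$ solves \eqref{eqn:average} with $\eta(0)=\xi(0)$, and $v$ is given
by \eqref{eqn:v}.
\end{theorem}

\begin{proof}
Let $\delta:=\eps/\sigma$, where $\sigma\leq 1$ is a small constant to be
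chosen. We then take $\eps$ so small that $\delta$ is small too. Let $z^{n}$
and $y^{n}$ be the coordinates of $\xi(nT)$ and $\eta(n\nu)$, and put
$u^{n}:=(z^{n}-y^{n})/\delta$. The points $w^{n}:=(y^{n},u^{n})$ form an orbit
of
\[
F_{2}(y,u):=\big(\bar F(y),\ \delta^{-1}(F(y+\delta u)-\bar F(y))\big)\,,
\]
and $\|u^{0}\|\leq C\sigma$. Replacing $F$ by $\bar F$ here gives the
time-$\nu$ map $\bar F_{2}$ of the pair system. By (P1) both maps fix the rest
states of the pair system, and $F_{2}-\bar F_{2}=\OO(\sigma)$. By (R2),
$\bar F_{2}=\OO(1)$.

All $y_{i}^{n}$ lie in a fixed box $\K$. Let
$\W:=\K\times\{|\tilde\theta|\leq 2,\ |\tilde\rho|\leq 2\}$. Take a larger box
that contains the values of $F_{2}$, and of the pair flow up to time $\nu$, on
$\W^{m}$. Let $\Phi$ be the function of Lemma~\ref{lem:pair} on that box. In
this proof $\EE$, $V^{n}$ and $\Delta$ refer to the pair system. Writing
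$y=(\theta,\rho)$ and $y+\delta u=(\theta',\rho')$, define
\[
\Psi_{i}:=\Phi(w_{i})+\delta^{-1}\partial_{\tilde\theta}\Phi(w_{i})\,
(b_{\theta'_{i}}(P)\rho')_{i}\,.
\]
Then $\Psi-\Phi=\OO(\sigma)$. At a rest state, Lemma~\ref{lem:pair}(b) gives
\[
D\Psi=\partial_{\theta}\Phi\,d\theta
+\delta^{-1}\partial_{\tilde\theta}\Phi\,
\big(d\theta'+b_{\theta'}(P)d\rho'-d\theta\big)\,.
\]
By (P2), therefore, at a rest state
\begin{equation}\label{eqn:mismatch}
D\big(\Psi\circ F_{2}-\lambda(P)\Psi\big)
=\delta^{-1}(\partial_{\tilde\theta}\Phi-\delta\,\partial_{\theta}\Phi)\,
\chi(P)A^{2}d\theta\,.
\end{equation}
This linear term remains because the two arrays diffuse at slightly different
rates. The choice of $v$ is what makes it contain two factors $A$.

Let $Y_{i}:=(\partial_{\tilde\theta}\Phi-\delta\,\partial_{\theta}\Phi)(w_{i})\,
\dot\theta_{i}(y)$, where $\dot\theta(y)$ is the phase component of the average
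vector field. At a rest state $Y=0$, and by \eqref{eqn:lin} the derivative of
$\delta^{-1}\chi(P)AY$ equals the right side of \eqref{eqn:mismatch}. The map
$\Delta\Phi$ is flat by the first identity in (P2). Hence
\[
Q:=\Psi\circ F_{2}-\lambda(P)\Psi+\Delta\Phi-\delta^{-1}\chi(P)AY
\]
is flat, and it is $\OO(\sigma)$.

Suppose $w^{0},\ldots,w^{n-1}\in\W^{m}$. Then \eqref{eqn:commute} holds with
$\sigma$ in place of $\eps$. Identity \eqref{eqn:duhamel} holds with one more
sum, which by Lemmas~\ref{lem:decay} and \ref{lem:kernel} satisfies
\[
\Big\|\delta^{-1}\chi(P)\sum_{k<n}AH^{n-1-k}Y(w^{k})\Big\|
\leq C\sigma\sum_{k<n}\frac{1}{\sqrt{(n-k)(k+1)}}\leq C\sigma\,.
\]
Since $\Psi$ is bounded and $\Delta\Phi\geq c\EE$, we obtain
\[
\Phi(w^{n})+cV^{n}\leq\|\Phi(w^{0})\|+C\sigma(1+\|V^{n}\|)\,.
\]
Here $\|\Phi(w^{0})\|\leq\frac12+C\sigma$. For $\sigma$ small this gives first
$\|V^{n}\|\leq C$, and then $\Phi(w^{n})\leq\frac12+C\sigma\leq 1$. By
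Lemma~\ref{lem:pair}(c), $\|u^{n}\|<2$, so $w^{n}\in\W^{m}$. We fix such a
$\sigma$. By induction $\|z^{n}-y^{n}\|\leq 2\eps/\sigma$ for all $n$, and so
$\|\xi(nT)-\eta(vnT)\|\leq C\eps$.

Finally let $t=nT+s$ with $0\leq s\leq T$. Lemma~\ref{lem:averaging}, started
at time $nT$, gives $\xi_{i}(t)=\R(\omega s)\eta_{i}(vnT+s)+O(\eps)$. Since
$\R(\omega s)=\R(\Omega t)+O(\eps)$ and $vnT+s=vt+O(\eps)$, the result follows.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:aver}, neither the factor $v$ nor the time
scale $\tau$ of Theorem~\ref{thm:sync} can be changed. Take initial states on
the unit circle with phases in $[0,\vartheta]$, where $\vartheta$ is small and
fixed. Along the average array
$|\dot\theta_{i}-(A\theta)_{i}|\leq CE_{i}$, and Lemma~\ref{lem:single} gives
$\int_{0}^{t}\e^{(t-s)A}E\,ds\leq C\vartheta^{2}$. Hence
\[
\|\theta(t)-\e^{tA}\theta(0)\|\leq C\vartheta^{2}\qquad\forall t\geq 0\,.
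\]
On every connected network, therefore, some such solution of
\eqref{eqn:array} keeps a phase spread of at least $\vartheta/4$ for a time of
order $\tau$.

Now take a long directed chain, $P_{i,i-1}=1$, with $\theta_{1}(0)=\vartheta$
and all other phases zero. Then $(\e^{tA}\theta(0))_{i}/\vartheta$ is the
probability that a Poisson variable of mean $t$ is at least $i-1$. If
$v'\neq v$, $t$ is large, and $i$ is nearest to $(v+v')t/2$, we get
$|\theta_{i}(vt)-\theta_{i}(v't)|\geq\vartheta/2$. So any factor other than $v$
leaves an error of order one. For the van der Pol oscillator the classical
expansion $\Omega/\omega=1-1/(16\omega^{2})+\cdots$ gives
$v=1-1/(8\omega^{2})+\cdots$, which differs from $1$.
\end{remark}

\section{Weakly coupled oscillators}\label{sec:weak}

The last two sections used little that is special to Li\'enard's equation. We
now fix an arbitrary oscillator and let the coupling be weak. Consider
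\begin{equation}\label{eqn:weak}
\dot\xi_{i}=U(\xi_{i})+\eps\sum_{j\neq i}a_{ij}G(\xi_{i},\xi_{j})\,,\qquad
\xi_{i}\in\Real^{n}\,,
\end{equation}
where $U$ and $G$ are smooth and $G(\xi,\xi)=0$. Assume that $\dot\xi=U(\xi)$
has a nonconstant $T_{0}$-periodic solution $\xi^{*}$ with $n-1$ Floquet
multipliers inside the unit circle. Let $Z$ be the periodic adjoint solution
with $Z\cdot\dot\xi^{*}=1$. The phase model \cite{hoppensteadt97} is
\begin{equation}\label{eqn:phase}
\dot\theta_{i}=\sum_{j\neq i}a_{ij}\Gamma(\theta_{j}-\theta_{i})\,,\qquad
\Gamma(s):=\frac{1}{T_{0}}\int_{0}^{T_{0}}
Z(t)\cdot G(\xi^{*}(t),\xi^{*}(t+s))\,dt\,.
\end{equation}

\begin{theorem}\label{thm:weak}
Consider array \eqref{eqn:weak}. Let $d,L>0$, and suppose that $\Gamma'(0)>0$
and $s\Gamma(s)>0$ for $0<|s|\leq L$. There exist $\eps^{*},c,C>0$ and
$v(\eps)=1+O(\eps)$ such that the following hold for all
$0<\eps\leq\eps^{*}$, all $m$, all networks of degree at most $d$, and all
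initial states $\xi_{i}(0)=\xi^{*}(\theta_{i}(0))$ with $\osc\theta(0)\leq L$.
\begin{itemize}
\item[(a)] If the network is connected, there is $t_{0}$ such that
\[
\max_{i}|\xi_{i}(t)-\xi^{*}(t+t_{0})|\leq C\e^{-c\eps t/\tau}
\qquad\forall t\geq 0\,.
\]
\item[(b)] If $\Gamma'>0$ on $[-L,L]$, then the solution $\theta$ of
\eqref{eqn:phase} satisfies
\[
\max_{i}|\xi_{i}(t)-\xi^{*}(t+\theta_{i}(v\eps t))|\leq C\eps
\qquad\forall t\geq 0\,.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By rescaling we take $d=1$ and $\Gamma'(0)=1$. We shift the origin on the cycle
so that $\|\theta(0)\|\leq L/2$; all estimates are uniform in this shift. We
must supply (P1), (P2) and the Lyapunov functions.

\emph{Period map.} The asymptotic phase is smooth near the cycle
\cite{guckenheimer75}. Complete it by transverse coordinates
$\rho\in\Real^{n-1}$, and let $\theta_{i}$ denote asymptotic phase minus $t$.
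The array becomes
\[
\dot\theta=\eps X(\theta,\rho,t)\,,\qquad
\dot\rho_{i}=Y(\theta_{i}+t,\rho_{i})+\eps X'_{i}(\theta,\rho,t)\,.
\]
Here $X,X'$ are $\OO(1)$ and $T_{0}$-periodic in $t$, and $Y(\cdot,0)=0$. The
mean of $X(\theta,0,\cdot)$ is the vector field of \eqref{eqn:phase}. After a
phase-dependent linear change of $\rho$, given by a periodic Lyapunov matrix,
we have $w\cdot\partial_{\rho}Y\,w\leq-\beta|w|^{2}$ with $\beta>0$ in a thin
tube around the cycle. For small $\eps$ the tube is forward invariant.

Let $\iota(t):=\eps+\e^{-\beta t/2}$. We claim that, as maps of the initial
state in the tube, $\theta(t)=\OO(1)$ and $\rho(t)=\OO(\iota(t))$ for
$t\leq 2/\eps$. The bounds on the values are clear. Assume the claim for
derivatives of order less than $s$, and let $\mu_{1},\mu_{2}$ be the norms of
the $s$th derivatives of $\theta(t),\rho(t)$. All pure $\theta$-derivatives of
$Y$ vanish at $\rho=0$. The variational equations therefore give, in the sense
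of upper derivatives,
\[
\dot\mu_{1}\leq C\eps(1+\mu_{1}+\mu_{2})\,,\qquad
\dot\mu_{2}\leq-(\beta-C\eps)\mu_{2}+C\iota(1+\mu_{1})\,.
\]
The second inequality gives
$\mu_{2}(t)\leq C\iota(t)(1+\sup_{[0,t]}\mu_{1})$, and the first then gives
$\mu_{1}\leq C$. This proves the claim. So Lemma~\ref{lem:averaging} applies to
$\theta$ in the time $\eps t$.

Let $T$ be the multiple of $T_{0}$ nearest to $1/\eps$, and let $F$ be the
time-$T$ map. At a rest state $DF=M_{\theta}(P)$, where $M_{\theta}(\zeta)$ is
similar to the time-$T$ monodromy matrix of
\[
\dot w=\big(DU(\xi^{*})+\eps(\zeta-1)\,\partial_{2}G(\xi^{*},\xi^{*})\big)w\,.
\]
Its eigenvalues again do not depend on $\theta$. The estimates above, applied
to this linear equation, give
$M_{\theta}(\zeta)=\diag(\e^{\zeta-1},0,\ldots,0)+O(\eps)$ on $|\zeta|\leq 4$,
with all $\theta$-derivatives. As before there is a simple eigenvalue
$\lambda(\zeta)$ with $\lambda(1)=1$ and left eigenvector
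$(1,b_{\theta}(\zeta))$. Put $\nu:=\lambda'(1)=1+O(\eps)$ and
$v:=\nu/(\eps T)$. Let $\bar F$ move the phases by \eqref{eqn:phase} for time
$\nu$ and set the amplitudes to zero. Then (P1) and (P2) hold, and with them
Lemma~\ref{lem:kernel}.

\emph{Part (a).} Let $I:=[-L'/2,L'/2]$, with $L'>L$ so close to $L$ that the
assumptions on $\Gamma$ still hold. The set $I^{m}$ is invariant under
\eqref{eqn:phase}. The gain $g(s):=\Gamma(s)/s$ satisfies $g\geq c$ and
$|g-1|\leq C|s|$ for $|s|\leq L'$. So the proof of Lemma~\ref{lem:single}
applies to the phase model, with $\psi_{\vartheta}=(\theta-\vartheta)^{2}$. Add
$|\rho|^{2}$ to the resulting $\Phi_{\vartheta}$, and add
$\e^{\nu A}|\rho|^{2}$ to the $\EE$ of the phase model. Then
Lemma~\ref{lem:energy}(a),(b) and $c\EE\leq\Delta\Phi_{\vartheta}\leq C\EE$
hold for $\bar F$. Hence Lemma~\ref{lem:key} holds, with $\K$ the product of
$I$ and a small ball. The amplitudes are $O(\eps)$ at all times, and
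\eqref{eqn:upper} with $\vartheta=0$ keeps the phases of $z^{n}$ in $I$. The
contraction argument of Theorem~\ref{thm:sync} now applies unchanged. The claim
above controls the times between multiples of $T$.

\emph{Part (b).} We need the function of Lemma~\ref{lem:pair}. For an edge
$(i,j)$ write $s:=\theta_{j}-\theta_{i}$ and
$\tilde s:=\tilde\theta_{j}-\tilde\theta_{i}$. In the pair system of
\eqref{eqn:phase}, this edge contributes $P_{ij}(gs,\tilde g\tilde s)$ to the
velocity of $(\theta_{i},\tilde\theta_{i})$, where
\[
\tilde g:=\int_{0}^{1}\Gamma'(s+r\delta\tilde s)\,dr\geq c\,,\qquad
|\tilde g-1|\leq C(|s|+\delta|\tilde s|)
\]
for small $\delta$. In particular $(I\times[-2,2])^{m}$ is invariant. Let
$W:=\tilde\theta^{2}+\kappa\e^{\Lambda_{1}\theta^{2}}$. Apply \eqref{eqn:exp}
to $\theta^{2}$, with gain $g/\tilde g$ and $w=2\theta_{i}sg/\tilde g$, and
multiply by $\kappa\tilde g$. For large $\Lambda_{1}$ this gives
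\[
\tilde g\,(W_{j}-W_{i})-\nabla W_{i}\cdot(gs,\tilde g\tilde s)
\geq\tilde g\tilde s^{2}+\kappa(s^{2}-C\delta^{2}\tilde s^{2})\,.
\]
Fix $\kappa>0$ so that $\kappa\e^{\Lambda_{1}\theta^{2}}\leq 1$ on $I$. For
small $\delta$ the right side is at least $c(s^{2}+\tilde s^{2})$. Now apply
\eqref{eqn:exp} to $W$, with gain $\tilde g$. For large $\Lambda$ it shows that
$\Phi^{\circ}:=\frac14\e^{\Lambda(W-1)}$ satisfies $\LL\Phi^{\circ}\geq cE$ for
the pair system of \eqref{eqn:phase}. At $\tilde\theta=0$ we have
$\Phi^{\circ}\leq\frac14$ and $\partial_{\tilde\theta}\Phi^{\circ}=0$, while
$\Phi^{\circ}\leq 1$ implies $\tilde\theta^{2}\leq 2$. So the proof of
Lemma~\ref{lem:decay} applies to the phase model.

Put $\Phi:=\Phi^{\circ}+|\rho|^{2}+|\tilde\rho|^{2}$, and add
$\e^{\nu A}(|\rho|^{2}+|\tilde\rho|^{2})$ to $\EE$. Then
$\Delta\Phi\geq c\EE$, and Lemmas~\ref{lem:energy}(a) and
\ref{lem:pair}(b),(c) hold. The proof of Theorem~\ref{thm:aver} gives the
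estimate at the times $nT$, and Lemma~\ref{lem:averaging} gives it in between.
\end{proof}

\section{Conclusion}

For smooth Li\'enard arrays started in a compact convex set that misses the
origin, with sector couplings of positive slope, the frequency needed for exact
synchronization depends on the network only through a bound on its degree. For
linear coupling and monotone average damping, the average array with corrected
frequency and time scale stays accurate forever, with the same error bound on
all such networks. Both statements have counterparts for phase reduction. The
proofs use that the weights are constant in time and that the edges share one
linearization up to their weights, so that all the matrices involved commute.
Switching networks, and couplings whose slope vanishes at zero, are not
covered.

\begin{thebibliography}{99}

\bibitem{alexopoulos25}
J.~Alexopoulos and B.~de~Rijk. Nonlinear dynamics of reaction-diffusion wave
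trains under large and fully nonlocalized modulations. arXiv:2508.08637, 2025.

\bibitem{bramburger19}
J.~Bramburger. Stability of infinite systems of coupled oscillators via random
walks on weighted graphs. arXiv:1805.02212, 2018.

\bibitem{chen26}
K.-W.~Chen and T.-Y.~Hsiao. Global complete synchronization in networks of
identical Stuart--Landau oscillators. arXiv:2601.10234, 2026.

\bibitem{derijk22}
B.~de~Rijk. Nonlinear stability and asymptotic behavior of periodic wave trains
in reaction-diffusion systems against $C_{\rm ub}$-perturbations.
arXiv:2205.04272, 2022.

\bibitem{guckenheimer75}
J.~Guckenheimer. Isochrons and phaseless sets. \emph{J. Math. Biol.},
1:259--273, 1975.

\bibitem{hoppensteadt97}
F.~C.~Hoppensteadt and E.~M.~Izhikevich. \emph{Weakly Connected Neural
Networks}. Springer, 1997.

\bibitem{kendall91}
W.~S.~Kendall. Convexity and the hemisphere. \emph{J. London Math. Soc.},
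43:567--576, 1991.

\bibitem{lin07}
Z.~Lin, B.~Francis, and M.~Maggiore. State agreement for continuous-time
coupled nonlinear systems. \emph{SIAM J. Control Optim.}, 46:288--307, 2007.

\bibitem{pecora98}
L.~M.~Pecora and T.~L.~Carroll. Master stability functions for synchronized
coupled systems. \emph{Phys. Rev. Lett.}, 80:2109--2112, 1998.

\bibitem{pouradier26}
N.~Pouradier Duteil, D.~Poyato, and D.~N.~Reynolds. Graph-induced rotational
twisted states in systems of identical oscillators. arXiv:2607.11833, 2026.

\bibitem{sanders07}
J.~A.~Sanders, F.~Verhulst, and J.~Murdock. \emph{Averaging Methods in
Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\bibitem{teel99}
A.~R.~Teel, J.~Peuteman, and D.~Aeyels. Semi-global practical asymptotic
stability and averaging. \emph{Systems Control Lett.}, 37:329--334, 1999.

\bibitem{tevzadze08}
R.~Tevzadze. Solvability of backward stochastic differential equations with
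quadratic growth. \emph{Stochastic Process. Appl.}, 118:503--515, 2008.

\bibitem{thomee65}
V.~Thom\'ee. Stability of difference schemes in the maximum-norm.
\emph{J. Differential Equations}, 1:273--292, 1965.

\bibitem{tuna10}
S.~E.~Tuna. Synchronization analysis of coupled planar oscillators by
averaging. arXiv:1003.2508, 2010.

\bibitem{xing18}
H.~Xing and G.~\v{Z}itkovi\'c. A class of globally solvable Markovian quadratic
BSDE systems and applications. \emph{Ann. Probab.}, 46:491--550, 2018.

\end{thebibliography}

\end{document}
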